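\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,amsfonts}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Signal Recovery without Rotational Ambiguity\\ in Softmax Attention Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Truong recently studied a softmax-attention query that is trained, without labels, to maximize the energy of its output on contexts containing one latent signal. We ask what the query learns from several equally strong signals, when principal component analysis can identify only their span. Suppose that the means of $K+1$ token classes form a centered isotropic simplex. For every temperature and signal strength, we determine all critical points of the energy once either the dimension or the context length is large. Apart from one sphere of minima, they correspond to the $2^{K+1}-2$ proper faces of the simplex, and the number of unstable directions equals the dimension of the face. Stochastic gradient ascent converges almost surely to one of the $K+1$ points associated with the vertices. For small steps we find the limiting probability of each vertex, which favors rare classes. Arbitrary linearly independent signals reduce to this case by whitening. We also prove exact recovery of individual orthonormal signals from unprocessed tokens in high dimension. The proofs rest on a monotonicity property of Gaussian softmax weights that holds at every context length.
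\end{abstract}

\tableofcontents

\newpage

\section{Introduction}

An attention layer pools its tokens by comparing them with a query, and it is natural to ask what a query can learn from unlabeled data. Truong \cite{truong} proposed a minimal setting for this problem. Some tokens are noisy copies of a signal $\theta\xi$, the others are pure noise, and a unit query $q$ is trained by stochastic gradient ascent on the expected squared norm of the pooled output. The main theorem of \cite{truong} asserts that, for long contexts, the query converges to $\pm\xi$.

That paper likens this outcome to principal component analysis (PCA) and factor models, which determine a signal only up to a sign or a rotation. With one signal, only the sign can be observed. The rotation is the more serious loss: if several signals are equally strong, PCA returns an arbitrary mixture of them. This raises the following question.

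\begin{quote}
When the tokens carry several equally strong signals, does the query merely reach their span, or does it single out one of them?
\end{quote}

We show that it singles one out. Let the tokens fall into classes $k=0,\dots,K$, with means $\mu_k$ and proportions $p_k$. Nuisance tokens count as one class. The query acts on the classes through the mean logits $t_k=\ip{q}{\mu_k}$. If $a_1,\dots,a_L$ are the attention weights, the noise orthogonal to the query contributes
\begin{align*}
(d-1)\,\E\sum_{i=1}^L a_i^2
\end{align*}
to the energy. The derivative of this term with respect to $t_k$ turns out to be a positive combination of the gaps $t_k-t_j$, with coefficients that increase with both logits. This monotonicity forces the logits to take only two values at a critical point. It also makes every tie at the upper value unstable, so exactly one class ends up on top.

Our contributions are as follows.

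\begin{enumerate}
\item \textbf{A monotonicity property of softmax weights.}

We prove the gradient representation just described at every temperature and every finite context length (Lemma~\ref{lem:kernel}). The attention need not be diffuse.

\item \textbf{The complete energy landscape.}

For isotropic class means, we identify the critical points with the faces of their simplex and compute all Morse indices. The only local maxima correspond to the vertices, and the algorithm converges to one of them almost surely (Theorem~\ref{thm:main}). For centered tokens this holds for all but finitely many pairs $(d,L)$, with error $O(1/(d+L))$.

\item \textbf{The law of the selected class.}

From a uniform initial query and with small steps, class $k$ is selected with limiting probability
\begin{align}\label{eq:omega}
\omega_k=\PP\bigl(G_k/\sqrt{p_k}>G_j/\sqrt{p_j}\ \text{ for all }j\ne k\bigr),
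\end{align}
where the $G_j$ are independent standard Gaussians (Theorem~\ref{thm:law}).

\item \textbf{Recovery of general and of orthonormal signals.}

Any linearly independent signals can be made isotropic using two moments of the tokens (Corollary~\ref{cor:white}). For orthonormal signals among nuisance tokens, no preprocessing is needed when $d/L$ is large. The query then either determines one signal exactly or turns away from all of them (Theorem~\ref{thm:orth}).
\end{enumerate}

Throughout, $K$, the temperature, the signal strength and a lower bound on the proportions are arbitrary but fixed. Our constants depend on them and are not explicit.

\section{Related Work}

\subsection{Attention as Signal Extraction}

The objective and the algorithm are those of Truong \cite{truong}. Barnfield, Cui and Lu \cite{barnfield} analyze the same pooling map in a supervised problem. Both papers have one signal.

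Maulen-Soto and Boyer \cite{pca} show that a softmax head trained for reconstruction on long Gaussian prompts performs PCA. Maulen-Soto, Marion and Boyer \cite{clustering} prove that two \emph{linear} heads recover two orthonormal centroids when they are initialized on a manifold defined by those centroids. They treat three centroids numerically.

For softmax attention with several directions, Sagitova, Duranthon and Zdeborov\'a \cite{sagitova} study supervised head specialization. They establish its onset by a local expansion, and describe the later stages by heuristic and numerical arguments. Gabet, Boursier and Boyer \cite{gabet} compute infinite-prompt attention on Gaussian mixtures and analyze two-class classification and denoising. Their formula for the output also gives the long-context terms in Lemma~\ref{lem:approx}. We know of no earlier classification of the critical points of the output energy with several signals.

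\subsection{Latent Signal Recovery beyond Second Moments}

The classical remedy for rotational ambiguity is to whiten the data and then use a higher moment \cite{hsu}. Anderson, Goyal and Rademacher \cite{anderson} recover the vertices of an isotropic simplex as local maxima of a third moment. Similar landscapes are known for orthogonal tensors \cite{ge} and for sums of one-dimensional contrast functions \cite{belkin}. These results are the model for ours. Their proofs use the additive form of the objective, which the attention energy lacks because all tokens share one random denominator.

\subsection{Stochastic Approximation and Other Tools}

We use the ODE method \cite{benaim}. Our argument for avoiding unstable sets follows Pemantle \cite{pemantle}; see also \cite{brandiere}. We include a proof because the gradient noise is unbounded and the critical set is not discrete. The Laplace representation of the softmax denominator is standard for the random energy model \cite{derrida}. The third-moment inequality in the proof of Lemma~\ref{lem:kernel} is in the spirit of the GHS inequality \cite{ellis}.

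\section{System Architecture and Data Modeling}

Let $1\le K<d$. Partition $\{1,\dots,L\}$ into nonempty classes $\mathcal I_0,\dots,\mathcal I_K$ of sizes $p_kL$. A context $X$ consists of the tokens
\begin{align*}
x_i=\mu_k+z_i\quad(i\in\mathcal I_k),\qquad z_i\overset{\text{i.i.d.}}{\sim}\mathcal N(0,I_d).
\end{align*}
We assume that the means are affinely independent and that their linear span $V$ has dimension $K$. This holds when $\mu_0=0$ and $\mu_1,\dots,\mu_K$ are linearly independent, and it is preserved by centering. The model of \cite{truong} is $K=1$, $\mu_0=0$, $\mu_1=\theta\xi$. Put
\begin{align*}
\bar\mu=\sum_kp_k\mu_k,\qquad \nu_k=\mu_k-\bar\mu,\qquad B=\sum_kp_k\nu_k\nu_k^\top .
\end{align*}
A uniformly chosen token has mean $\bar\mu$ and covariance $I_d+B$. We call the means \emph{isotropic with strength $\tau$} if $B=\tau^2P_V$, where $P_V$ is the orthogonal projection onto $V$. Every unit vector of $V$ is then a leading principal component.

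\subsection{Attention Weights and Unsupervised Objective}

For an inverse temperature $\beta>0$ and a query $q\in S^{d-1}$, define
\begin{align*}
a_i=\frac{e^{\beta\ip{q}{x_i}}}{\sum_le^{\beta\ip{q}{x_l}}},\qquad
f_q(X)=\sum_ia_ix_i,\qquad J(q)=\E\|f_q(X)\|^2 .
\end{align*}
We write $H$ for the gradient of $J$ on the sphere.

\subsection{Algorithmic Dynamics}

Given independent contexts $X_1,X_2,\dots$, independent of $q_0$, the query is updated by
\begin{align}\label{eq:sgd}
q_{n+1}=\frac{q_n+\eta_ng_n}{\|q_n+\eta_ng_n\|},\qquad
g_n=\nabla_q\|f_q(X_{n+1})\|^2\Big|_{q=q_n}.
\end{align}
If the denominator vanishes, set $q_{n+1}=q_n$. The steps are deterministic and positive, with $\sum\eta_n=\infty$ and $\sum\eta_n^2<\infty$. Let $\sigma_n^2=\sum_{m\ge n}\eta_m^2$, and let $\F_n$ be generated by $q_0,X_1,\dots,X_n$.

\section{Theoretical Analysis}

We first describe the objective, then collect three facts about the recursion, and finally analyze the limiting flow. The lemmas are proved in the appendices.

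\subsection{Objective Function Geometry \& Landscape}

For $t\in\R^{K+1}$, let $a_i$ be the softmax weights of the logits $\beta(t_k+G_i)$, $i\in\mathcal I_k$, where the $G_i$ are independent standard Gaussians. Set
\begin{align*}
\alpha_k=\sum_{i\in\mathcal I_k}a_i,\qquad \zeta=\sum_ia_iG_i,\qquad \Phi_L(t)=L\,\E\sum_ia_i^2 .
\end{align*}

\begin{lemma}[Dimension Reduction]\label{lem:reduce}
We have $J(q)=\Psi(P_Vq)$, where $\Psi$ is the real-analytic function on $V$ given by
\begin{align}\label{eq:Psi}
\Psi(u)=\frac{d-1}{L}\Phi_L(t)+\E\Bigl\|\sum_k\alpha_k\mu_k\Bigr\|^2+2\,\E\Bigl[\zeta\sum_k\alpha_kt_k\Bigr]+\E\zeta^2,
\qquad t_k=\ip{u}{\mu_k}.
\end{align}
\end{lemma}

\noindent For a smooth function $\varphi$ on $V$, define its drift by $b_\varphi(u)=(I-uu^\top)\nabla\varphi(u)$. Then
\begin{align}\label{eq:radial}
\ip{u}{b_\varphi(u)}=(1-\|u\|^2)\ip{u}{\nabla\varphi(u)}.
\end{align}
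With $u=P_Vq$, we have $P_VH(q)=b_\Psi(u)$ and $\|H(q)\|^2=\ip{\nabla\Psi(u)}{b_\Psi(u)}$. So the flow $\dot q=H(q)$ projects to $\dot u=b_\Psi(u)$ on the closed unit ball of $V$, and $q$ is critical exactly when $b_\Psi(u)=0$.

To approximate the last three terms of \eqref{eq:Psi}, let
\begin{align*}
w_k=\frac{e^{\beta t_k}}{\sum_jp_je^{\beta t_j}},\qquad
\chi(t)=\sum_kp_kw_k^2,\qquad \psi(t)=\sum_kp_k(w_k-1)t_k .
\end{align*}
We normalize the objective as $\tilde\Psi=(1-\kappa)\Psi$, where $\kappa=(d-1)/(L+d-1)$.

\begin{lemma}[Uniform Approximation]\label{lem:approx}
For each fixed $r$, the following estimates hold in $C^r$ on bounded sets:
\begin{align*}
\Phi_L(t)&=e^{\beta^2}\chi(t)+O(1/L),\\
\tilde\Psi(u)&=\mathrm{const}+\kappa\Phi_L(t)+(1-\kappa)\Bigl(\Bigl\|\sum_kp_kw_k\nu_k\Bigr\|^2+2\beta\psi(t)\Bigr)
+O\Bigl(\frac{1+L\|\bar\mu\|}{d+L}\Bigr).
\end{align*}
In the second line $t_k=\ip{u}{\nu_k}$. The constants depend only on $r$, $K$, $\beta$, the bounded set, a lower bound on the $p_k$ and an upper bound on the $\|\nu_k\|$.
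\end{lemma}

\noindent The three functions $\Phi_L$, $\chi$ and $\psi$ share the following structure.

\begin{definition}[Monotone Kernel]
A smooth function $F$ on $\R^{K+1}$ has a \emph{monotone kernel} if
\begin{align*}
\partial_kF(t)=p_k\gamma_t(t_k),\qquad \gamma_t(x)=\sum_jp_jA_t(x,t_j)(x-t_j),
\end{align*}
where $A_t(x,y)$ is positive, symmetric in $(x,y)$ and $C^1$ in $(t,x,y)$, and $\partial_xA_t(x,y)>0$.
\end{definition}

\noindent This property is preserved by positive linear combinations. Symmetry of $A_t$ gives
\begin{align}\label{eq:sym}
\sum_kp_k\gamma_t(t_k)=0,\qquad
\sum_kp_kt_k\gamma_t(t_k)=\frac12\sum_{j,k}p_jp_kA_t(t_k,t_j)(t_k-t_j)^2 .
\end{align}

\begin{lemma}[Monotonicity of Softmax Interactions]\label{lem:kernel}
For every $\beta>0$ and all class sizes, $\Phi_L$ has a monotone kernel. So do $\chi$ and $\psi$, for every positive probability vector $p$.
\end{lemma}

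\noindent We do not know that $\gamma_t$ is convex, but we need only compare it with one chord.

\begin{lemma}[Chord Inequality]\label{lem:chord}
Let $F$ have a monotone kernel, and suppose that $t_-=\min_kt_k<t_+=\max_kt_k$. Let $\ell$ be the affine function that agrees with $\gamma_t$ at $t_\pm$. Then
\begin{align*}
\gamma_t(t_-)<0<\gamma_t(t_+),\qquad \gamma_t<\ell\ \text{ on }(t_-,t_+),\qquad \gamma_t'(t_-)<\ell'<\gamma_t'(t_+).
\end{align*}
\end{lemma}

\subsection{Stochastic Convergence \& Martingale Bounds}

In the next three lemmas the model is fixed. Constants may depend on it, but not on the step sizes. For a smooth vector-valued function $y$ on the sphere, $Dy$ is its derivative on the tangent space.

\begin{lemma}[Expansion and Limit Sets]\label{lem:expand}
Let $M_{n+1}=(I-q_nq_n^\top)g_n-H(q_n)$. For every smooth $y$,
\begin{align}\label{eq:expand}
y(q_{n+1})=y(q_n)+\eta_nDy(q_n)\bigl(H(q_n)+M_{n+1}\bigr)+r_n .
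\end{align}
Conditionally on $\F_n$, the vector $M_{n+1}$ is centered, and its variance in each unit tangent direction lies between two positive constants. The conditional $L^4$ norms of $q_{n+1}-q_n$ and $r_n$ are $O(\eta_n)$ and $O(\eta_n^2)$. The accumulated error
\begin{align*}
\mathcal E_n=\sup_{n\le l\le m}\Bigl\|\sum_{j=l}^m\bigl(\eta_jDy(q_j)M_{j+1}+r_j\bigr)\Bigr\|+\sup_{m\ge n}\|q_{m+1}-q_m\|
\end{align*}
satisfies $\E[\mathcal E_n\mid\F_n]\le C(\sigma_n+\sigma_n^2)$. This remains true if the function $y$ used at step $j$ is chosen $\F_j$-measurably from a finite family. Almost surely, the limit set of $(q_n)$ is a connected set of critical points of $J$.
\end{lemma}

\noindent The next two lemmas decide which critical points can be reached.

\begin{lemma}[Attraction to Local Maxima]\label{lem:lock}
Let $q^*$ be a nondegenerate local maximum of $J$. If the law of $q_0$ has full support, then $\PP(q_n\to q^*)>0$. If $q_0$ is deterministic and the flow of $H$ from $q_0$ converges to $q^*$, then $\PP(q_n\to q^*)\to1$ as $\sigma_0\to0$.
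\end{lemma}

\begin{lemma}[Repulsion]\label{lem:repel}
Let $U\subset S^{d-1}$ be open. Let $y$ be smooth, with $\ip{y}{Dy\,H}\ge0$ on $U$ and $\inf_U\|Dy\|>0$. Then
\begin{align*}
\PP\bigl(q_n\in U\text{ for all large }n,\ \text{and }y(q_n)\to0\bigr)=0 .
\end{align*}
\end{lemma}

\subsection{Phase Portrait of the Limiting Flow}

For each nonempty proper subset $S\subset\{0,\dots,K\}$, put
\begin{align*}
\xi_S=\frac{\sum_{k\in S}p_k\nu_k}{\|\sum_{k\in S}p_k\nu_k\|},\qquad \xi_k=\xi_{\{k\}}=\frac{\mu_k-\bar\mu}{\|\mu_k-\bar\mu\|}.
\end{align*}
Thus $\xi_S$ points from the barycenter of the simplex to the barycenter of the face $S$. Define also the open cones
\begin{align*}
\mathcal C_k=\{u\in V:\ip{u}{\nu_k}>\ip{u}{\nu_j}\text{ for all }j\ne k\}.
\end{align*}
We write $\varphi[x,y]$ for the divided difference of a function $\varphi$, with $\varphi[x,x]=\varphi'(x)$.

\begin{proposition}[Simplex Phase Portrait]\label{prop:simplex}
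Suppose that $B=\tau^2P_V$ and that $F$ has a monotone kernel. Let $b$ be the drift of $\varphi(u)=F((\ip{u}{\nu_k})_k)$.
\begin{enumerate}
\item[(i)] The zeros of $b$ in the closed unit ball are $0$ and the points $\xi_S$.
\item[(ii)] $Db(0)$ is a positive multiple of the identity. On the tangent space of the unit sphere of $V$, $Db(\xi_S)$ has $|S|-1$ positive and $K-|S|$ negative eigenvalues. Its remaining eigenvalue is $-2\ip{\xi_S}{\nabla\varphi(\xi_S)}<0$.
\item[(iii)] Every trajectory in the closed unit ball that starts in $\mathcal C_k$ converges to $\xi_k$.
\end{enumerate}
\end{proposition}

\begin{proof}
We work with the logits $t_k=\ip{u}{\nu_k}$.
\begin{description}
\item[Step 1: Change of coordinates.] Give $\mathcal T=\{t:\sum_kp_kt_k=0\}$ the norm $\|t\|_p^2=\sum_kp_kt_k^2$. By isotropy, $u\mapsto t$ is a bijection from $V$ to $\mathcal T$, with
\begin{align}\label{eq:iso}
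\|t\|_p=\tau\|u\|,\qquad u=\tau^{-2}\sum_kp_kt_k\nu_k .
\end{align}
We have $\nabla\varphi=\sum_kp_k\gamma_t(t_k)\nu_k$, and $(\gamma_t(t_k))_k\in\mathcal T$ by \eqref{eq:sym}. The flow therefore reads
\begin{align}\label{eq:flow}
\dot t_k=\tau^2\bigl(\gamma_t(t_k)-\lambda t_k\bigr),\qquad
\lambda=\tau^{-2}\ip{u}{\nabla\varphi}=\tau^{-2}\sum_jp_jt_j\gamma_t(t_j).
\end{align}

\item[Step 2: Zeros.] By \eqref{eq:sym}, $\lambda>0$ when $u\ne0$. So by \eqref{eq:radial}, a nonzero equilibrium has $\|u\|=1$. At such a point all pairs $(t_k,\gamma_t(t_k))$ lie on a line of slope $\lambda$. Lemma~\ref{lem:chord} shows that $t$ takes only the values $t_\pm$. If $S=\{k:t_k=t_+\}$, then \eqref{eq:iso} gives $u=\xi_S$.

Conversely, at $\xi_S$ both $t$ and $(\gamma_t(t_k))_k$ lie in the line of $\mathcal T$ formed by vectors that are constant on $S$ and on $S^c$. Hence $\nabla\varphi$ is parallel to $u$, and $b=0$.

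\item[Step 3: Linearization.] Near $0$ we have $\gamma_t(t_k)=A_0(0,0)t_k+O(\|t\|^2)$, so $Db(0)=\tau^2A_0(0,0)I$.

At $\xi_S$, the tangent space is $\mathcal T_S\oplus\mathcal T_{S^c}$, where $\mathcal T_S$ consists of the vectors in $\mathcal T$ supported on $S$. It is invariant under $Db$, because the sphere is invariant under the flow. The derivative of \eqref{eq:flow} in a tangent direction $v$ has $k$th coordinate $\tau^2(\gamma_t'(t_k)-\lambda)v_k$, plus a term that depends on $k$ only through $t_k$. That extra vector is both tangent and orthogonal to the tangent space, so it vanishes.

By Lemma~\ref{lem:chord}, $Db$ is thus a positive scalar on $\mathcal T_S$ and a negative scalar on $\mathcal T_{S^c}$. These spaces have dimensions $|S|-1$ and $K-|S|$. The remaining eigenvalue follows from \eqref{eq:radial}.

\item[Step 4: Basins.] By \eqref{eq:flow},
\begin{align}\label{eq:order}
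\dot t_k-\dot t_j=\tau^2\bigl(\gamma_t[t_k,t_j]-\lambda\bigr)(t_k-t_j),
\end{align}
so the order of the logits never changes. The function $\varphi$ increases strictly off the finitely many zeros of $b$, and $\|u\|$ does not decrease. A trajectory from $\mathcal C_k$ therefore converges to some $\xi_S$ with $k\in S$. If $S$ contained another index $j$, the coefficient in \eqref{eq:order} would eventually be positive, and the positive gap $t_k-t_j$ could not tend to zero. Hence $S=\{k\}$.\qedhere
\end{description}
\end{proof}

\section{Main Convergence Results}

Fix $K\ge1$ and positive numbers $\beta$, $\tau$, $p_*$. All models in this section have $\min_kp_k\ge p_*$.

\begin{definition}[Approximation Parameter]
We set
\begin{align*}
\varepsilon=\|B-\tau^2P_V\|+\frac{1+L\|\bar\mu\|}{d+L}.
\end{align*}
\end{definition}

\noindent For centered isotropic means, $\varepsilon=1/(d+L)$. For bounded isotropic means that are not centered, $\varepsilon=O(L/d)$.

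\begin{theorem}[Global Convergence to a Single Class]\label{thm:main}
There are $\varepsilon_0,C>0$, depending only on $K,\beta,\tau,p_*$, such that the following statements hold whenever $\varepsilon\le\varepsilon_0$.
\begin{enumerate}
\item[(i)] The critical set of $J$ consists of a sphere $\{q:P_Vq=u_\circ\}$ of local minima and one point $q_S^*\in V$ for each nonempty proper subset $S\subset\{0,\dots,K\}$. They satisfy
\begin{align*}
\|u_\circ\|\le C\varepsilon,\qquad \|q_S^*-\xi_S\|\le C\varepsilon .
\end{align*}
\item[(ii)] The Hessian of $J$ at $q_S^*$ is nondegenerate and has exactly $|S|-1$ positive eigenvalues. The local maxima are therefore the $K+1$ points $q_k^*=q^*_{\{k\}}$.
\item[(iii)] From any initial query, the iterates \eqref{eq:sgd} converge almost surely to one of the $q_k^*$. If the law of $q_0$ has full support, each limit has positive probability.
\end{enumerate}
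If in addition $\bar\mu=0$, $B=\tau^2P_V$ and the classes have equal size, then $q_k^*=\xi_k$ exactly.
\end{theorem}

\begin{proof}
It suffices to show that every sequence of models with $\varepsilon\to0$ has a subsequence along which the conclusions eventually hold with a common $C$. Identify each $V$ with $\R^K$.
\begin{description}
\item[Step 1: Comparison with a monotone kernel.] The $\nu_k$ are bounded, since $p_k\|\nu_k\|^2\le\|B\|$. The vectors $\hat\nu_k=\tau B^{-1/2}\nu_k$ are exactly isotropic, and $\hat\nu_k=\nu_k+O(\varepsilon)$. Applying \eqref{eq:iso} to $(w_k-1)_k$ gives $\|\sum_kp_kw_k\hat\nu_k\|^2=\tau^2(\chi-1)$. Define
\begin{align*}
F=\kappa\Phi_L+(1-\kappa)(\tau^2\chi+2\beta\psi),\qquad \hat\Psi(u)=F\bigl((\ip{u}{\hat\nu_k})_k\bigr).
\end{align*}
By Lemma~\ref{lem:kernel}, $F$ has a monotone kernel. By Lemma~\ref{lem:approx},
\begin{align}\label{eq:close}
\|b_{\tilde\Psi}-b_{\hat\Psi}\|_{C^1}=O(\varepsilon)\qquad\text{on }\{\|u\|\le2\}.
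\end{align}
Pass to a subsequence along which $p$, $\hat\nu$ and $\kappa$ converge, and either $(L,p)$ is constant or $L\to\infty$. Then $\hat\Psi$ converges in $C^3$ to a function $\Psi_\infty$ of the same form, with $\Phi_L$ replaced by $e^{\beta^2}\chi$ in the second case. Proposition~\ref{prop:simplex} applies to both $\hat\Psi$ and $\Psi_\infty$.

\item[Step 2: Critical points.] The zeros of $b_{\Psi_\infty}$ in the closed unit ball are nondegenerate. By the inverse function theorem, $b_{\tilde\Psi}$ and $b_{\hat\Psi}$ eventually have exactly one zero near each of them, and no others in that ball. By \eqref{eq:close}, corresponding zeros are $O(\varepsilon)$ apart. Those of $b_{\hat\Psi}$ are $0$ and the face directions of $\hat\nu$, which equal $\xi_S+O(\varepsilon)$.

Near $\xi_S$ we have $\ip{u}{\nabla\Psi}>0$, so \eqref{eq:radial} places the zero $q_S^*$ on the unit sphere. The Hessian of $J$ there has two blocks. One is $Db_\Psi$ on the tangent space within $V$, which has the same inertia as in the limit. The other is $-\ip{u}{\nabla\Psi}I$ on $V^\perp$. At the zero $u_\circ$ near the origin, $\nabla\Psi=0$ and $\nabla^2\Psi$ is positive definite. This proves (i) and (ii).

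\item[Step 3: Convergence.] By Lemma~\ref{lem:expand}, $P_Vq_n$ converges to $u_\circ$ or to some $q^*_S$. The matrix $Db_{\tilde\Psi}(u_\circ)$ is close to a positive multiple of the identity. Lemma~\ref{lem:repel}, with $y=P_Vq-u_\circ$, excludes the first case.

Now let $|S|\ge2$. Near $q_S^*$, use linear coordinates $(u^+,u^-)$ along the unstable and stable subspaces of $Db_\Psi$, with $u^+$ orthonormal. By the stable manifold theorem, there is a smooth locally invariant graph $u^+=\phi(u^-)$ through $q_S^*$, tangent to the stable subspace. Put $y=u^+-\phi(u^-)$. Along the flow, $\dot y$ vanishes where $y=0$, so $\dot y=N(u)y$ for a smooth matrix $N$. Here $N(q_S^*)$ is the restriction of the Hessian to its positive eigenspaces. Hence $\ip{y}{\dot y}\ge0$ nearby. Moreover, $Dy$ is nonzero on the unstable subspace, which is tangent to the sphere. After extending $y$ smoothly, Lemma~\ref{lem:repel} excludes $q_S^*$. The last claim in (iii) is Lemma~\ref{lem:lock}.

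\item[Step 4: Equal classes.] Under the final hypotheses, \eqref{eq:iso} shows that permutations of the classes act as isometries of $V$ preserving $\Psi$. By uniqueness, $q_k^*$ is fixed by all permutations that fix $k$. It is therefore a multiple of $\nu_k$, and equals $\xi_k$.\qedhere
\end{description}
\end{proof}

\noindent Isotropy can always be arranged from the population mean and covariance of the tokens.

\begin{corollary}[Arbitrary Linearly Independent Signals]\label{cor:white}
Let the means be arbitrary, and let $\tau^2$ be the smallest eigenvalue of $B$ on $V$. Let $Q$ equal $\tau B^{-1/2}$ on $V$ and the identity on $V^\perp$. Run \eqref{eq:sgd} on the tokens
\begin{align*}
\tilde x_i=Q(x_i-\bar\mu)+(I_d-Q^2)^{1/2}z_i',
\end{align*}
where the $z_i'$ are fresh standard Gaussian vectors. If $d+L\ge1/\varepsilon_0$, then $q_n$ almost surely converges to a point within $C/(d+L)$ of $Q\nu_k/\|Q\nu_k\|$ for some $k$. From a uniform $q_0$, every class occurs with positive probability.
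\end{corollary}

\begin{proof}
The new tokens have standard Gaussian noise and centered isotropic means $Q\nu_k$. Apply Theorem~\ref{thm:main} with $\varepsilon=1/(d+L)$.
\end{proof}

\noindent We next determine how often each class is chosen.

\begin{theorem}[Selection Law]\label{thm:law}
Let $q_0$ be uniform on $S^{d-1}$, and let $\omega_k$ be given by \eqref{eq:omega}. Along any sequence of models with $\varepsilon\sqrt d\to0$,
\begin{align*}
\limsup_{\sigma_0\to0}\,\bigl|\PP(q_n\to q_k^*)-\omega_k\bigr|\longrightarrow0 .
\end{align*}
This applies in particular to centered isotropic means whenever $d+L\to\infty$. Moreover, $\omega_k\ge2^{-K}$, and $p_k\le p_l$ implies $\omega_k\ge\omega_l$.
\end{theorem}

\begin{proof}
Pass to a subsequence as in the proof of Theorem~\ref{thm:main}, and let $\mathcal C_k$ be the cones of the limiting configuration. The direction of $u_0=P_Vq_0$ is uniform. A standard Gaussian vector in $(\mathcal T,\|\cdot\|_p)$ is $(G_k/\sqrt{p_k})_k$ minus its $p$-weighted mean. So by \eqref{eq:iso}, $\PP(u_0\in\mathcal C_k)=\omega_k+o(1)$. Also $\PP(\|u_0\|\le x/\sqrt d)\to0$ as $x\to0$, uniformly in $d$. Hence $\varepsilon/\|u_0\|\to0$ in probability.

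By \eqref{eq:close} and Proposition~\ref{prop:simplex}(ii),
\begin{align*}
b_{\tilde\Psi}(u)=cu+O(\|u\|^2+\varepsilon),
\end{align*}
where $c$ is bounded away from zero. Fix a compact set $\mathcal K$ of unit vectors in $\mathcal C_k$ and a small $\delta>0$. Suppose that $u_0/\|u_0\|\in\mathcal K$ and $\varepsilon\le\delta\|u_0\|$. While $\|u\|<\delta$, the norm grows at speed at least $c\|u\|/2$, and the direction moves at speed $O(\|u\|+\varepsilon/\|u\|)$. The total change of direction in this phase is thus $O(\delta+\varepsilon/\|u_0\|)=O(\delta)$.

The trajectory consequently meets a fixed compact subset of $\mathcal C_k\cap\{\delta\le\|u\|\le1\}$. By Proposition~\ref{prop:simplex}, this set lies in the basin of a hyperbolic sink of $b_{\Psi_\infty}$. A compact subset of such a basin stays in the basin under $C^1$-small perturbations. So the trajectory converges to $q_k^*$ for all sufficiently late models.

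Let $\mathcal K$ exhaust the directions of $\mathcal C_k$. Lemma~\ref{lem:lock} and Fatou's lemma give $\liminf_{\sigma_0\to0}\PP(q_n\to q_k^*)\ge\omega_k-o(1)$. Since $\sum_k\omega_k=1$, the matching upper bounds follow.

Finally, $\omega_k$ is the probability that the $K$ Gaussian differences $G_k/\sqrt{p_k}-G_j/\sqrt{p_j}$ are positive. Their pairwise correlations are $c_{ki}c_{kj}$, where $c_{kj}=\sqrt{p_j/(p_j+p_k)}$. By Slepian's inequality \cite{slepian}, a centered Gaussian orthant probability is nondecreasing in the correlations. Comparison with independent variables gives $\omega_k\ge2^{-K}$. If $p_k\le p_l$, then $c_{kl}\ge c_{lk}$ and $c_{kj}\ge c_{lj}$ for $j\notin\{k,l\}$, so $\omega_k\ge\omega_l$.
\end{proof}

\noindent The most direct extension of \cite{truong} has orthonormal signals and nuisance tokens of mean zero. It is neither centered nor isotropic, but the chord inequality still applies.

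\begin{theorem}[Orthonormal Signals without Preprocessing]\label{thm:orth}
Fix $K\ge2$ and $\theta>0$. Let $\mu_0=0$ and $\mu_k=\theta e_k$ with $e_1,\dots,e_K$ orthonormal, and let $p_1=\dots=p_K$. There is $C=C(K,\beta,\theta,p_*)$ such that, if $d\ge CL$, then almost surely one of the following occurs:
\begin{enumerate}
\item[(a)] $q_n\to q_\infty=s\,e_k-s'\sum_{j\ne k}e_j$ for some $k\ge1$ and some $s,s'>0$;
\item[(b)] $\limsup_n\max_k\ip{q_n}{e_k}<0$.
\end{enumerate}
If $q_0$ is uniform, then all $k$ are equally likely in (a), and $\limsup_{\sigma_0\to0}\PP(\text{\rm(b)})\le2^{-K}$. In case (a), let $q^\perp$ be the component of $q_\infty$ orthogonal to the token mean $\bar\mu$. Then
\begin{align}\label{eq:exact}
e_k=\sqrt{1-\frac1K}\,\frac{q^\perp}{\|q^\perp\|}+\frac1{\sqrt K}\,\frac{\bar\mu}{\|\bar\mu\|}.
\end{align}
\end{theorem}

\begin{proof}
Write $u_k=\ip{u}{e_k}$, so that $t=(0,\theta u_1,\dots,\theta u_K)$. Consider a sequence of models with $L/d\to0$. By Lemmas~\ref{lem:approx} and \ref{lem:kernel}, along a subsequence $\tilde\Psi$ converges in $C^2$, up to constants, to $\Psi_\infty(u)=F(t)$, where $F$ has a monotone kernel. It suffices to prove the claims eventually along this subsequence.
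\begin{description}
\item[Step 1: Zeros of the limiting drift.] The limiting drift has coordinates $b_k=\theta p_1(\gamma_t(t_k)-\lambda t_k)$, where $\lambda=\theta^{-2}\sum_{j\ge1}t_j\gamma_t(t_j)$. For distinct $i,j\ge1$, put
\begin{align*}
\Lambda_{ij}=\frac{b_i-b_j}{u_i-u_j}=\theta^2p_1\bigl(\gamma_t[t_i,t_j]-\lambda\bigr).
\end{align*}
At the origin, $\Lambda_{ij}=\theta^2p_1A_0(0,0)>0$. Elsewhere $\ip{u}{\nabla\Psi_\infty}>0$ by \eqref{eq:sym}. So every other zero lies on the sphere and satisfies $\gamma_t(t_k)=\lambda t_k$ for $k\ge1$.

At such a zero, let $x\le x'$ be the smallest and largest of $t_1,\dots,t_K$. Neither is $0$, since $0$ would then be an extreme value of $t$ and Lemma~\ref{lem:chord} would give $\gamma_t(0)\ne0$.

If $x<0<x'$, then $x=t_-$ and $x'=t_+$. By Lemma~\ref{lem:chord}, each $t_k$ with $k\ge1$ equals $x$ or $x'$. Moreover, $\Lambda_{ij}>0$ when $t_i=t_j=x'$, and $\Lambda_{ij}<0$ when $t_i=t_j=x$.

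If $x>0$, dropping the terms $j\ge1$ from $\gamma_t(x')$ and $\gamma_t(x)$ gives
\begin{align*}
p_0A_t(x',0)\le\lambda\le p_0A_t(x,0).
\end{align*}
Hence $x=x'$ and $\lambda=p_0A_t(x,0)$. Then $\gamma_t'(x)-\lambda=(1-p_0)A_t(x,x)+p_0x\,\partial_xA_t(x,0)>0$, so every $\Lambda_{ij}$ is positive. In the remaining case, all coordinates of $u$ are negative.

\item[Step 2: Convergence.] For $S\subseteq\{1,\dots,K\}$, let $Z_S$ be the set of nonzero zeros whose positive coordinates are indexed by $S$. No coordinate vanishes at these zeros, so $\{0\}$ and the sets $Z_S$ are disjoint and compact. Choose disjoint neighborhoods on whose closures the strict inequalities of Step 1 persist.

By permutation symmetry, the quotients $\Lambda_{ij}$ formed from $b_{\tilde\Psi}$ extend continuously across $u_i=u_j$. They converge uniformly, because the drifts converge in $C^1$. Eventually the same inequalities hold for $\tilde\Psi$, and the neighborhoods contain all zeros of its drift in the ball. At such a zero, $\Lambda_{ij}\ne0$ forces $u_i=u_j$.

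By Lemma~\ref{lem:expand}, the limit set of $P_Vq_n$ lies in one neighborhood. Near $0$, or near $Z_S$ with $|S|\ge2$, some $\Lambda_{ij}$ is positive, so $y=u_i-u_j$ would tend to zero. Since $\|Dy\|^2=2-y^2$, Lemma~\ref{lem:repel} applies where $|y|<1$ and excludes this. The neighborhood of $Z_\emptyset$ gives (b).

Near $Z_{\{k\}}$, every zero is a unit vector of the form in (a). These vectors lie on a great circle through $e_k$. On that circle $\|H\|^2$ is analytic, and it is nonzero at $e_k$. So there are finitely many such zeros, and the connected limit set is one point. This gives (a). Formula \eqref{eq:exact} holds because $\bar\mu$ and $q^\perp$ are positive multiples of $\sum_je_j$ and $e_k-K^{-1}\sum_je_j$, respectively.

\item[Step 3: A barrier.] We first show that $\partial_k\Psi(0)>0$. By symmetry it suffices to differentiate \eqref{eq:Psi} at $0$ along $(1,\dots,1)$. As functions of the $L$ individual mean logits, $\Phi_L$ and $\E\zeta^2$ are symmetric and invariant under a common shift. Their gradients at $0$ therefore vanish. By exchangeability, the other two terms contribute
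\begin{align*}
2\beta\theta^3\,\E\Bigl[\alpha_0\sum_{k\ge1}\alpha_k^2\Bigr]+2\theta(1-p_0)\,\E\zeta>0 ,
\end{align*}
where $\E\zeta=\beta\,\E(1-\sum_ia_i^2)$ by Gaussian integration by parts.

If $u_k=\max_ju_j=0$, then $\partial_k\Psi_\infty(u)=\theta p_1\gamma_t(0)\ge c\|u\|$. Since $\nabla\Psi_\infty(0)=0$, convergence in $C^2$ gives $\partial_k\tilde\Psi(u)\ge\partial_k\tilde\Psi(0)+c\|u\|/2>0$. Fix a late model. By compactness there is $\delta>0$ such that the $k$th coordinate of $b_\Psi(u)$ is positive whenever $u_k=\max_ju_j\in[0,\delta]$.

Let $m_n=\max_k\ip{q_n}{e_k}$, suppose that $m_0>0$, and put $\delta'=\min(m_0,\delta)$. Apply \eqref{eq:expand} at each step to a currently largest coordinate. If $\mathcal E_0<\delta'/4$, each excursion of $m_n$ below $\delta'$ starts above $3\delta'/4$ and loses less than $\delta'/4$. Then (b) does not occur. Since $\mathcal E_0\to0$ in probability as $\sigma_0\to0$, and $\PP(m_0\le0)=2^{-K}$, the bound follows. The indices in (a) are equally likely by symmetry.\qedhere
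\end{description}
\end{proof}

\begin{remark}[Role of the Noise Dimensions]
The linear dependence on $L$ in Theorem~\ref{thm:orth} cannot be improved in general. In that model, \eqref{eq:Psi} gives
\begin{align*}
\Psi(u)=\Psi(0)+2\theta p_1(\E\zeta)\sum_ku_k+O\bigl(\theta^2(1+d/L)\bigr)
\end{align*}
in $C^2$ for $\theta\le1$. Here $\E\zeta$ is evaluated at $t=0$ and is bounded below uniformly in $L$. If $\theta(1+d/L)$ is small, the only local maximum is thus the equal mixture $K^{-1/2}\sum_ke_k$. Adding enough coordinates of pure noise makes the query separate the signals.
\end{remark}

\section{Worked Examples}

We give two consequences in closed form. No simulations are reported.

\paragraph{One signal.} In the model of \cite{truong}, isotropy is automatic, with $\tau^2=p_0p_1\theta^2$. The vertex directions are $\xi_1=\xi$ and $\xi_0=-\xi$. When $d/L$ is large, both are local maxima, and the sign records whether the query has selected the informative tokens or the nuisance tokens. By Theorem~\ref{thm:law}, the sign is asymptotically a fair coin when $L=o(\sqrt d)$ and the steps are small. In particular, the monotonicity of the reduced objective stated in \cite[Lemma 4]{truong} cannot hold uniformly in $d$. The calculation there omits the factor $d-1$ in \eqref{eq:Psi}, and we have not used that lemma.

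\paragraph{Two signals.} Let $K=2$ and $(p_0,p_1,p_2)=(0.8,0.1,0.1)$, and preprocess as in Corollary~\ref{cor:white}. Every point on the unit circle of $V$ is a leading principal component. The energy has only six critical points on that circle: three maxima near the $\xi_k$ and three saddles near the $-\xi_k$. So the sign ambiguity disappears together with the rotational one. The formula for a bivariate Gaussian orthant gives
\begin{align*}
\omega_0=\frac14+\frac{\arcsin(1/9)}{2\pi}\approx0.268,\qquad
\omega_1=\omega_2=\frac14+\frac{\arcsin(2/3)}{2\pi}\approx0.366 .
\end{align*}
Each signal is selected more often than the nuisance class, which has eight times as many tokens.

\section{Appendices}

\subsection{Proof of Lemma \ref{lem:reduce}}

Write $z_i=G_iq+z_i^\perp$, where the $z_i^\perp\sim\mathcal N(0,I_d-qq^\top)$ are independent of each other and of the $G_i$. Then
\begin{align*}
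f_q(X)=\sum_k\alpha_k\mu_k+\zeta q+\sum_ia_iz_i^\perp .
\end{align*}
Given the $G_i$, the last sum is centered and has expected squared norm $(d-1)\sum_ia_i^2$. Expanding the square gives \eqref{eq:Psi}. Now take the scores $t_k+G_i$ as integration variables. Each term becomes a finite sum of integrals of a bounded function of the scores, times a polynomial, times a Gaussian density whose mean is linear in $t$. Such integrals are entire in $t$. \qed

\subsection{Proof of Lemma \ref{lem:approx}}

Let $Y_k,Y_k',Y_k''$ be the averages over $\mathcal I_k$ of $e^{\beta G_i}$, $G_ie^{\beta G_i}$ and $e^{2\beta G_i}$. Their means are $e^{\beta^2/2}$, $\beta e^{\beta^2/2}$ and $e^{2\beta^2}$. Let $\mathbf Y$ collect all these averages. With $Z=\sum_kp_ke^{\beta t_k}Y_k$,
\begin{align*}
\alpha_k=\frac{p_ke^{\beta t_k}Y_k}{Z},\qquad
\zeta=\frac{\sum_kp_ke^{\beta t_k}Y_k'}{Z},\qquad
L\sum_ia_i^2=\frac{\sum_kp_ke^{2\beta t_k}Y_k''}{Z^2}.
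\end{align*}
At $\mathbf Y=\E\mathbf Y$ these equal $p_kw_k$, $\beta$ and $e^{\beta^2}\chi$.

Any fixed product of these quantities, and any fixed $t$-derivative of it, is a polynomial in $\mathbf Y$ and $1/Z$ with bounded coefficients. Expand it to first order in $\mathbf Y$ about $\E\mathbf Y$. The linear term has mean zero. On the segment between the two points, $1/Z$ is at most the larger of its endpoint values. By Jensen's inequality, all moments of $\mathbf Y$ and $1/Y_k$ are bounded uniformly in $L$. Since $\E\|\mathbf Y-\E\mathbf Y\|^4=O(L^{-2})$, the Cauchy--Schwarz inequality shows that the remainder has expectation $O(1/L)$. This proves the first estimate.

For the second, note that a common shift of $t$ leaves the weights unchanged. Substituting $\mu_k=\bar\mu+\nu_k$ in \eqref{eq:Psi} gives the same expression with $\nu_k$ in place of $\mu_k$, plus
\begin{align*}
\|\bar\mu\|^2+2\Bigl\langle\bar\mu,\ \E\sum_k\alpha_k\nu_k+u\,\E\zeta\Bigr\rangle=\mathrm{const}+O(\|\bar\mu\|).
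\end{align*}
Apply the expansion to the last three terms of \eqref{eq:Psi}, and multiply by $1-\kappa=L/(L+d-1)$. \qed

\subsection{Proof of Lemma \ref{lem:kernel}}

\paragraph{The functions $\chi$ and $\psi$.} Let $w(x)=e^{\beta x}/\sum_jp_je^{\beta t_j}$. Using $\partial_kw_j=\beta w_j(\delta_{jk}-p_kw_k)$ and $\sum_jp_jw_j=1$, we obtain
\begin{align*}
\partial_k\chi&=2\beta p_k\sum_jp_jw_kw_j(w_k-w_j),\\
\partial_k\psi&=p_k\sum_jp_j\bigl(w_k-w_j+\beta w_kw_j(t_k-t_j)\bigr).
\end{align*}
The kernels are $2\beta w(x)w(y)w[x,y]$ and $w[x,y]+\beta w(x)w(y)$. They are monotone because $w$ is positive, increasing and convex.

\paragraph{An auxiliary function.} For $\Phi_L$ we construct a substitute for $w$. With $G$ standard Gaussian, define
\begin{align*}
m_n(x)=\E\Bigl[e^{n\beta(x+G)}\exp\bigl(-e^{\beta(x+G)}\bigr)\Bigr],\qquad h=\frac{m_1}{m_0}.
\end{align*}
Completing the square gives $m_{n+1}(x)=e^{\beta x+\beta^2/2}m_n(x+\beta)$. Since $m_0$ is decreasing, it follows that
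\begin{align}\label{eq:shift}
\frac{m_2(x)}{m_1(x)}=h(x+\beta),\qquad 0<h(x)\le e^{\beta x+\beta^2/2}.
\end{align}

We claim that $h$ is increasing and convex. Let $v$ have density proportional to $\exp(xv-v^2/2-e^{\beta v})$, with mean $\bar v$ and variance $\varsigma^2$. This is an exponential family in $x$, and $h(x)=\E e^{\beta v}$. Hence
\begin{align*}
h'=\operatorname{Cov}(v,e^{\beta v})>0,\qquad h''=\E\bigl[((v-\bar v)^2-\varsigma^2)e^{\beta v}\bigr].
\end{align*}
Integration by parts gives $\beta h=x-\bar v$. Differentiating twice, we get $\beta h''=-\E(v-\bar v)^3$.

Let $\ell$ be the affine function that agrees with $e^{\beta v}$ at $\bar v\pm\varsigma$. Its slope $\ell'$ is positive. By convexity, $e^{\beta v}-\ell(v)$ has the same sign as $(v-\bar v)^2-\varsigma^2$. Therefore
\begin{align*}
h''\ge\E\bigl[((v-\bar v)^2-\varsigma^2)\ell(v)\bigr]=\ell'\,\E(v-\bar v)^3=-\beta\ell'h'',
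\end{align*}
and $h''\ge0$, as claimed.

Finally, $m_0'=-\beta m_1$ and $m_1'=\beta(m_1-m_2)$ give $h'(x)=\beta h(x)\bigl(1+h(x)-h(x+\beta)\bigr)$. Since $h$ and $h'$ are nondecreasing, this identity and its derivative yield
\begin{align}\label{eq:hbounds}
0<h'\le\beta h,\qquad 0\le h''\le\beta^2h .
\end{align}

\paragraph{The function $\Phi_L$.} Let $y_i=t_k+G_i$ for $i\in\mathcal I_k$, and put $Z=\sum_ie^{\beta y_i}$. We have
\begin{align*}
\frac{\partial}{\partial y_i}\sum_la_l^2=2\beta\sum_la_ia_l(a_i-a_l),\qquad
Z^{-3}=\frac\beta2\int_\R e^{3\beta s}\exp(-e^{\beta s}Z)\,ds .
\end{align*}
The second formula makes the expectation factor over the tokens. Put $W_t(s)=\prod_km_0(t_k+s)^{p_kL}$. For distinct tokens $i\in\mathcal I_k$ and $l\in\mathcal I_j$, \eqref{eq:shift} gives
\begin{align*}
\E[a_i^2a_l]=\frac\beta2\int_\R W_t(s)\,h(t_k+s)\,h(t_k+s+\beta)\,h(t_j+s)\,ds .
\end{align*}
Subtract the same formula with $i$ and $l$ exchanged, and sum over the tokens. Pairs within one class contribute zero. We obtain $\partial_k\Phi_L=p_k\sum_jp_jA_t(t_k,t_j)(t_k-t_j)$, where
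\begin{align*}
A_t(x,y)=\beta^2L^3\int_\R W_t(s)\,h(x+s)\,h(y+s)\,h[x+s+\beta,\,y+s+\beta]\,ds .
\end{align*}
The integrand is positive and symmetric. Its $x$-derivative is positive, because $h'>0$ and $h''\ge0$.

It remains to justify differentiation under the integral. We have $\partial_{t_k}W_t=-\beta p_kL\,h(t_k+s)W_t$. By \eqref{eq:shift} and \eqref{eq:hbounds}, on bounded sets of $(t,x,y)$ the integrand and its first derivatives are at most $C(e^{3\beta s}+e^{4\beta s})\,m_0(s-C)$ in absolute value. This bound is integrable, since $\int e^{n\beta s}m_0(s)\,ds=\beta^{-1}\Gamma(n)\,\E e^{-n\beta G}$. Hence $A$ is $C^1$ and $\partial_xA>0$. \qed

\subsection{Proof of Lemma \ref{lem:chord}}

The signs of $\gamma_t(t_\pm)$ follow from $A_t>0$. For $x\in[t_-,t_+]$, write $x=(1-s)t_-+st_+$. Then $x-t_j=(1-s)(t_--t_j)+s(t_+-t_j)$, and hence
\begin{align*}
\ell(x)-\gamma_t(x)=\sum_jp_j\Bigl[&(1-s)\bigl(A_t(x,t_j)-A_t(t_-,t_j)\bigr)(t_j-t_-)\\
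&+s\bigl(A_t(t_+,t_j)-A_t(x,t_j)\bigr)(t_+-t_j)\Bigr].
\end{align*}
Let $m>0$ be the minimum of $\partial_xA_t$ on $[t_-,t_+]^2$. Every $t_j$ lies in $[t_-,t_+]$, so the right side is at least $m(x-t_-)(t_+-x)$. This proves the strict inequality in the interior. Dividing by $x-t_-$ or $t_+-x$ and passing to the endpoint proves the inequalities for the derivatives. \qed

\subsection{Proof of Lemma \ref{lem:expand}}

Writing $f=f_q(X)$, the sample gradient is
\begin{align*}
g=2\beta\sum_ia_i\ip{x_i-f}{f}(x_i-f).
\end{align*}
Thus $\|g\|\le8\beta\max_i\|x_i\|^3$, and all moments of $g$ are bounded uniformly in $q$. Dominated convergence shows that $M_{n+1}$ is conditionally centered.

We always have $\|q_{n+1}-q_n\|\le2\eta_n\|g_n\|$. We also have $\|r_n\|\le C\eta_n^2\|g_n\|^2$. This follows from Taylor's formula when $\eta_n\|g_n\|\le1/2$, and from the boundedness of $y$ and $Dy$ otherwise. The moment bounds follow. Doob's $L^2$ inequality bounds the martingale part of $\mathcal E_n$, and summing moments bounds the other two parts. This uses only that the coefficients $Dy(q_j)$ are bounded and $\F_j$-measurable.

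Let $v$ be a unit tangent vector at $q$. If all tokens are zero, then $\ip{v}{g}=0$. If $x_1=v$ and the other tokens are zero, then $\ip{v}{g}=2\beta(L-1)/L^3>0$. Since $X$ has full support and $g$ is continuous, $\ip{v}{g}$ has positive variance. This variance is continuous in $(q,v)$, so it is bounded below by compactness.

The sequence $\mathcal E_n$ is nonincreasing and its mean tends to zero. Hence it tends to zero almost surely, and the limit set is connected. Taking $y=J$ in \eqref{eq:expand} gives $\sum_n\eta_n\|H(q_n)\|^2<\infty$.

Suppose that a limit point $q$ has $H(q)\ne0$. Choose $r$ so that $\|H\|$ is bounded below within distance $2r$ of $q$. Since $\sum\eta_n=\infty$, the iterates cannot stay in this ball. They therefore pass from distance less than $r$ to distance more than $2r$ infinitely often. By \eqref{eq:expand} with $y(q)=q$, the steps of each late passage sum to at least $r/(2\max\|H\|)$. This contradicts the convergence of the series. \qed

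\subsection{Proof of Lemma \ref{lem:lock}}

Choose $r,\delta>0$ so that $q^*$ is the only critical point within distance $2r$, and $J\le J(q^*)-2\delta$ at distances in $[r,2r]$. Let
\begin{align*}
U=\{q:\|q-q^*\|<r,\ J(q)>J(q^*)-\delta\}.
\end{align*}
Take $y=J$, and suppose that $q_n\in U$ and $\mathcal E_n<\min(r,\delta)$. By \eqref{eq:expand}, $J(q_m)>J(q^*)-2\delta$ for all $m\ge n$. The iterates can neither enter the annulus nor jump across it, so they converge to $q^*$. Consequently,
\begin{align*}
\PP(q_m\to q^*\mid\F_n)\ge1-C(\sigma_n+\sigma_n^2)\qquad\text{on }\{q_n\in U\}.
\end{align*}

For the first claim, take $n$ large. With positive probability, $q_0$ is close to $q^*$ and the first $n$ contexts are close to zero, where $g=0$. Then $q_n\in U$.

For the second claim, the flow enters $U$ in finite time. By \eqref{eq:expand} with $y(q)=q$ and Gr\"onwall's inequality, the iterates follow the flow up to that time with error $O(\mathcal E_0+\sigma_0)$. This error tends to zero in probability as $\sigma_0\to0$. \qed

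\subsection{Proof of Lemma \ref{lem:repel}}

Write $y_m=y(q_m)$ and $\Delta_m=y_{m+1}-y_m$. By Lemma~\ref{lem:expand}, $\E[\|\Delta_m\|^4\mid\F_m]\le C\eta_m^4$. For large $m$ we also have, on $\{q_m\in U\}$,
\begin{align*}
\E[\|\Delta_m\|^2\mid\F_m]\ge2c\,\eta_m^2,\qquad \E[\ip{y_m}{\Delta_m}\mid\F_m]\ge-C\eta_m^2\|y_m\|,
\end{align*}
with $c>0$. Put $\delta=\sqrt c/2$. Fix a large $n$ and condition on $\F_n$. Let $T$ be the first $m\ge n$ such that $q_m\notin U$ or $\|y_m\|\ge\delta\sigma_n$, and let $\pi=\PP(T<\infty\mid\F_n)$.

We first bound $\pi$ below, and may assume that $T>n$. For $n\le m<T$, the conditional mean of $\|y_{m+1}\|^2-\|y_m\|^2$ is at least $c\eta_m^2$. On the other hand,
\begin{align*}
\|y_{m\wedge T}\|\le\delta\sigma_n+\mathbf 1_{\{T<\infty\}}\sup_{j\ge n}\|\Delta_j\|,\qquad
\E\Bigl[\sup_{j\ge n}\|\Delta_j\|^4\Bigm|\F_n\Bigr]\le C\sigma_n^4 .
\end{align*}
Optional stopping and the Cauchy--Schwarz inequality give, as $m\to\infty$,
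\begin{align*}
c(1-\pi)\sigma_n^2\le2\delta^2\sigma_n^2+C\sqrt\pi\,\sigma_n^2 .
\end{align*}
Since $2\delta^2=c/2$, it follows that $\pi\ge\pi_1$ for a constant $\pi_1>0$.

Next, suppose that $T<\infty$ and $q_T\in U$, and condition on $\F_T$. Let $v_m=y_m/\|y_m\|$, with $v_m=0$ if $y_m=0$. While $q_m\in U$,
\begin{align*}
\|y_{m+1}\|\ge\ip{v_m}{y_{m+1}}\ge\|y_m\|+\eta_m\ip{v_m}{Dy(q_m)M_{m+1}}-\|r_m\| .
\end{align*}
The middle terms, summed from $T$, form a martingale $N$ whose variance is at most $s=C\sigma_n^2$. Doob's inequality applied to $(s/x-N)^2$ gives $\PP(\inf N\le-x)\le s/(s+x^2)$. So $N$ stays above $-\delta\sigma_n/4$ with probability at least a constant $2\pi_2>0$. By Markov's inequality, $\sum_{m\ge T}\|r_m\|\le\delta\sigma_n/4$ with probability $1-O(\sigma_n)$. With probability at least $\pi_2$, the iterates therefore either leave $U$ or satisfy $\|y_m\|\ge\delta\sigma_n/2$ for all $m\ge T$.

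Let $\mathcal B$ be the event that $q_m\in U$ for all $m\ge n_0$ and $y_m\to0$. We have shown that $\PP(\mathcal B\mid\F_n)\le1-\pi_1\pi_2$ for all large $n$. L\'evy's zero--one law gives $\PP(\mathcal B)=0$. A union over $n_0$ completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{anderson} J.~Anderson, N.~Goyal and L.~Rademacher. Efficient learning of simplices. In \emph{COLT}, 2013.

\bibitem{barnfield} N.~Barnfield, H.~Cui and Y.~M.~Lu. High-dimensional analysis of single-layer attention for sparse-token classification. arXiv:2509.25153, 2025.

\bibitem{belkin} M.~Belkin, L.~Rademacher and J.~Voss. Eigenvectors of orthogonally decomposable functions. \emph{SIAM Journal on Computing}, 47, 2018.

\bibitem{benaim} M.~Bena\"im. Dynamics of stochastic approximation algorithms. In \emph{S\'eminaire de Probabilit\'es XXXIII}, Springer, 1999.

\bibitem{brandiere} O.~Brandi\`ere and M.~Duflo. Les algorithmes stochastiques contournent-ils les pi\`eges? \emph{Annales de l'IHP, Probabilit\'es et Statistiques}, 32, 1996.

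\bibitem{derrida} B.~Derrida. From random walks to spin glasses. \emph{Physica D}, 107, 1997.

\bibitem{ellis} R.~S.~Ellis, J.~L.~Monroe and C.~M.~Newman. The GHS and other correlation inequalities for a class of even ferromagnets. \emph{Communications in Mathematical Physics}, 46, 1976.

\bibitem{gabet} S.~Gabet, E.~Boursier and C.~Boyer. Softmax attention on Gaussian mixtures: linear when it can, selective when it must. arXiv:2610.11798, 2026.

\bibitem{ge} R.~Ge, F.~Huang, C.~Jin and Y.~Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. In \emph{COLT}, 2015.

\bibitem{hsu} D.~Hsu and S.~M.~Kakade. Learning mixtures of spherical Gaussians: moment methods and spectral decompositions. In \emph{ITCS}, 2013.

\bibitem{pca} R.~Maulen-Soto and C.~Boyer. Attention-based PCA. arXiv:2605.18315, 2026.

\bibitem{clustering} R.~Maulen-Soto, P.~Marion and C.~Boyer. Attention-based clustering. In \emph{NeurIPS}, 2025. arXiv:2505.13112.

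\bibitem{pemantle} R.~Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. \emph{Annals of Probability}, 18, 1990.

\bibitem{sagitova} M.~Sagitova, O.~Duranthon and L.~Zdeborov\'a. Specialization of softmax attention heads: insights from the high-dimensional single-location model. arXiv:2603.03993, 2026.

\bibitem{slepian} D.~Slepian. The one-sided barrier problem for Gaussian noise. \emph{Bell System Technical Journal}, 41, 1962.

\bibitem{truong} L.~V.~Truong. Asymptotic signal subspace recovery in softmax attention models. arXiv:2606.22406, 2026.

\end{thebibliography}

\end{document}
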